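# The Synthetron: A Randomized Finite-Horizon Perceptron on a Subquadratic Budget for Dot-Product Kernels on the Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel Perceptron that stores B of its examples can compete only with hypotheses of norm U = O(√B). We ask whether this limit survives when the algorithm may construct its own support vectors. For dot-product and Gaussian kernels on the unit ball, and for sequences of bounded length fixed in advance, it does not. For every such kernel and every δ > 0, we give a randomized algorithm with budget δU² and a Perceptron-type bound on its expected mistakes. The bound holds in every dimension, for all large U, for up to exp(U^c) rounds, where c > 0 depends on the kernel and on δ. For the Gaussian kernel of any fixed bandwidth, and horizons between U³ and exp(exp(√(ln U)/20)), we show that the least number of kernel terms permitting such a bound is

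$$U^2\exp\!\big(-(2+o(1))\sqrt{\ln U\,\ln\ln U}\,\big).$$

For each non-affine kernel in our class, the quadratic barrier returns if the algorithm is deterministic, uses only observed instances, or must run forever.

## 1 Introduction

The kernel Perceptron stores an example whenever it errs, so its memory and its prediction time can grow without limit. Dekel, Shalev-Shwartz and Singer [6] showed that a fixed budget is compatible with a mistake bound. Their Forgetron competes with all hypotheses of norm at most U on a budget of order U² log U. They also showed, using B+1 orthonormal vectors, that a budget of order U² is necessary. Cavallanti, Cesa-Bianchi and Gentile [3] reached this order with a randomized algorithm, and Liao et al. [12] reached it deterministically. Cotter, Shalev-Shwartz and Srebro [4] found the same order to be optimal for batch classifiers supported on training points.

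The definition of a kernel-based hypothesis in [6] allows arbitrary points of the instance domain as centers. The counterexample removes this freedom, because its domain contains nothing but the B+1 vectors. On a domain such as a ball, an algorithm can use *synthetic* centers that never occur in the data. Is a quadratic budget still necessary?

Synthetic centers are used in the reduced sets of Burges [2] and in the merging step of Wang, Crammer and Vucetic [15], but we know of no worst-case subquadratic guarantee for these methods. The dimension-free bounds for random features [11, 14] and for greedy low-rank approximation of polynomials [7] are also quadratic in the norm. The closest positive result is due to Daniely [5]. His vector-valued random features save a factor of the dimension on nearly isotropic data, but his bound gives no saving on arbitrary data.

We present the Synthetron, a randomized algorithm for dot-product and Gaussian kernels on the unit ball. On sequences of bounded length fixed in advance, it passes the quadratic barrier for *every* such kernel, with no assumption on the dimension or on the distribution of the data. Its stored vectors, including the random ones, fit within the budget. For the Gaussian kernel of fixed bandwidth, the saving exceeds every power of ln U, and we determine the leading constant in its exponent. The main tool is an oblivious sketch of polynomials whose error decays faster than the Monte Carlo rate in every dimension.

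Sec. 2 gives the setting and identifies three situations in which the barrier stands. Sec. 3 develops the two devices on which the algorithm rests. Sec. 4 presents the algorithm and its mistake bound, and Sec. 5 proves the matching Gaussian lower bound.

## 2 Problem Setting

The instance domain $\mathcal X$ is the closed unit ball of $\mathbb R^d$. We consider kernels

$$K(x,x')=\omega(x)\,\omega(x')\,\kappa(\langle x,x'\rangle),\qquad \kappa(s)=\sum_{q\ge0}a_qs^q, \tag{1}$$

where $a_q\ge0$ and $\sum_q a_q<\infty$. The factor $\omega(x)$ is a function of $\|x\|$ with values in $[\omega_0,1]$, for some $\omega_0>0$. Taking $\omega=1$ gives the dot-product kernels. Taking $\omega(x)=e^{-\gamma\|x\|^2/2}$ and $a_q=\gamma^q/q!$ gives the Gaussian kernel $e^{-\gamma\|x-x'\|^2/2}$. No constant in this paper depends on $d$.

Let $\mathcal H_K$ be the reproducing kernel Hilbert space of $K$. Tensors carry the Euclidean norm. If $a_q>0$ and $F\in(\mathbb R^d)^{\otimes q}$, then

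$$x\mapsto\omega(x)\langle F,x^{\otimes q}\rangle\ \text{ has norm at most }\ \|F\|/\sqrt{a_q}\ \text{ in }\mathcal H_K. \tag{2}$$

An algorithm has *budget* $B$ if, before seeing the instance $x_t$, it chooses a *$B$-term expansion*

$$f_t(x)=\sum_{i=1}^B\alpha_iK(v_i,x),\qquad \alpha_i\in\mathbb R,\quad v_i\in\mathcal X, \tag{3}$$

and predicts the label $y_t\in\{\pm1\}$ by $\operatorname{sign}f_t(x_t)$, with $\operatorname{sign}0=-1$. Our lower bounds use only this restriction. Our algorithm also stores at most $B$ vectors of $\mathbb R^d$. As in [6], we count vectors rather than bits.

A sequence of $T$ examples is fixed before the algorithm draws its random bits. We write $M$ for the number of mistakes, $\ell_t=\max\{0,1-y_tg(x_t)\}$ for the hinge loss of a competitor $g\in\mathcal H_K$, and $L(g)=\sum_t\ell_t$. When $K(x,x)\le1$, the unbudgeted Perceptron satisfies $M\le 2L(g)+\|g\|^2$ [6, Thm. 1]. We seek a bound of the same form for all $\|g\|\le U$. The first theorem shows what an algorithm needs in order to achieve it with $B=o(U^2)$.

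**Theorem 1.** *Let $K$ be as in Eq. (1), with $a_p>0$ for some $p\ge2$. There is a constant $C_K$ such that, for all $B,T\ge1$ and in a suitable dimension, each statement below holds on some sequence of length $T$ for which some $g$ has $L(g)=0$ and $\|g\|\le C_K\sqrt B$.*

*(a) An algorithm with budget $B$ whose centers are observed instances has $\mathbb E M\ge T/4$.*

*(b) A deterministic algorithm with budget $B$ has $M=T$.*

*(c) Any algorithm with budget $B$ has $\mathbb E M\ge 2^{-B/2}\,T/4$.*

*Proof.* Suppose that every permitted expansion errs with probability at least $\epsilon$ under some distribution. Independent draws then force $\epsilon T$ expected mistakes, and hence so does some fixed sequence. We use this for (a) and (c).

Part (a) adapts the example of [6]. Label half of $e_1,\dots,e_{4B}$ by $+1$ and half by $-1$. By Eq. (2), the function $\omega_0^{-1}\omega(x)\sum_j y_j\langle e_j,x\rangle^p$ has norm $O(\sqrt B)$, and its loss is zero. An expansion centered at $B$ of these points is constant on the others, so it errs on at least $B$ of the $4B$ points.

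For (b) and (c), draw $y$ uniformly. Draw $z=(u,w)\in\mathbb R^n\times\mathbb R^n$ with independent centered Gaussian coordinates. The coordinates of $u$ and $w$ have variances $2$ and $1$ respectively if $y=1$, and $1$ and $2$ otherwise. Let $E$ be the event that

$$y(\|u\|^2-\|w\|^2)\ge n/2\quad\text{and}\quad\|z\|^2\le4n.$$

Chi-square tail bounds give $\Pr[E^c]\le2^{-B/2}/4$ for some $n=O(B)$. On $E$, the point $x=(x_0,\dots,x_{2n})=(2^{-1/2},z/\sqrt{8n})$ lies in $\mathcal X$. The polynomial

$$Q(x)=x_0^{p-2}\Big(\sum_{j=1}^{n}x_j^2-\sum_{j=n+1}^{2n}x_j^2\Big)$$

satisfies $yQ(x)\ge2^{-p/2}/8$ there. By Eq. (2), a constant multiple of $\omega Q$ has zero loss on $E$ and norm $O(\sqrt B)$.

The sign of a $B$-term expansion depends only on the projection of $z$ onto a subspace of dimension $k\le B$. Extend this rule arbitrarily to all values of the projection. Under either label, the projection has covariance between $I$ and $2I$, so its density is at least $2^{-k/2}$ times the standard Gaussian density. The rule therefore errs with probability at least $2^{-B/2}/2$, and with probability at least $2^{-B/2}/4$ conditionally on $E$. This proves (c). In particular, every expansion errs somewhere on $E$. Presenting such an example on each round proves (b). ∎

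## 3 A Perceptron with "Sketching" and "Thinning" Steps

We treat the low and high degrees of the kernel differently. Fix $\tau\in(0,1]$ and an integer $P\ge2$, and put $b_q=a_q\tau^q$. Then

$$K(x,x')=\omega(x)\omega(x')\sum_{q\le P}b_q\langle x,x'\rangle^q+K_1(x,x')+K_2(x,x'). \tag{4}$$

Here $K_1$ and $K_2$ have the form of Eq. (1), with coefficients $b_q\mathbf 1[q>P]$ and $a_q-b_q$ respectively. Define

$$\eta_1=\sum_{q>P}b_q,\qquad \eta_2=\sum_q(a_q-b_q),\qquad A=1+\sum_{q\le P}(q+1)^2b_q .$$

We require $\eta_1,\eta_2\le1$. Throughout, we omit degrees with $b_q=0$ and components with $\eta_i=0$.

Since $K_i(x,x)\le\eta_i$, an update of component $i$ can be *thinned*: we perform it with probability $\eta_i$ and weight $1/\eta_i$. The thinned update is unbiased and has expected squared norm at most one. Unbiased reweighting has been used for budget maintenance by Zhao et al. [17].

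The low degrees are not small, and we *sketch* them. The idea is that two independent errors of order $m^{-1/2}$ can be made to multiply. If $S$ and $R$ approximate the identity, then $I-(I-S)\otimes(I-R)$ approximates it much better. This is the Boolean sum used in multivariate interpolation [9]. We apply it recursively to the products of random sign forms of Kar and Karnick [11].

A *sign vector* is a uniformly random element of $\{\pm1\}^d$. For an integer $m$, we define random positive semidefinite operators $\Pi_q^\pm$ on $(\mathbb R^d)^{\otimes q}$. For $q\in\{0,1\}$, set $\Pi_q^+=I$ and $\Pi_q^-=0$. For $q\ge2$, let $k=m^{q-1}$ and draw the following independently:

- sign vectors $s_1,\dots,s_m$;
- tensors $z_1,\dots,z_k$, each a product of $q-1$ independent sign vectors;
- copies $(\Pi^{+,j}_{q-1},\Pi^{-,j}_{q-1})$ of the preceding pair, for $j=1,\dots,m$.

With $S=\frac1m\sum_js_js_j^\top$ and $R=\frac1k\sum_iz_iz_i^\top$, put

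$$\Pi_q^+=I\otimes R+\frac1m\sum_js_js_j^\top\otimes\Pi^{+,j}_{q-1},\qquad
\Pi_q^-=S\otimes R+\frac1m\sum_js_js_j^\top\otimes\Pi^{-,j}_{q-1}.$$

The algorithm learns with the sum $\Gamma_q=\Pi_q^++\Pi_q^-$. The analysis represents the competitor with the difference $\Pi_q=\Pi_q^+-\Pi_q^-$, which satisfies

$$\Pi_q-I=(I-S)\otimes(R-I)+\frac1m\sum_js_js_j^\top\otimes(\Pi^{j}_{q-1}-I). \tag{5}$$

For a random scalar or vector $X$, write $\|X\|_{(r)}=(\mathbb E\|X\|^r)^{1/r}$. We use two standard inequalities.

*Bonami's inequality* [13, Thm. 9.21]. A polynomial $X$ of degree at most $D$ in independent signs satisfies $\|X\|_{(r)}\le(r-1)^{D/2}\|X\|_{(2)}$ for $r\ge2$. This extends to vector-valued $X=(X_a)_a$, because Minkowski's inequality gives

$$\|X\|_{(r)}^2\le\sum_a\|X_a\|_{(r)}^2. \tag{6}$$

*Rosenthal's inequality* [10]. There is an absolute constant $c_0\ge1$ such that, for $r\ge4$, the average $\bar X$ of $k$ independent copies of a centered real variable $X$ satisfies

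$$\|\bar X\|_{(r)}\le c_0\,r\,k^{-1/2}\big(\|X\|_{(2)}+k^{-1/4}\|X\|_{(r)}\big). \tag{7}$$

**Lemma 1.** *Let $q\ge1$, $r\ge4$ and $m\ge(c_0r^2)^4$. Fix $x\in\mathcal X$ and $F\in(\mathbb R^d)^{\otimes q}$.*

*(a) $\Gamma_qx^{\otimes q}$ is a sum of $qm^{q-1}$ elementary tensors. In each of them, $q-1$ factors are sign vectors that do not depend on $x$.*

*(b) The error $\Delta_q(F)=\langle F,(\Pi_q-I)x^{\otimes q}\rangle$ is centered. With $u_q=(3/m)^{q/2}\|F\|$,*

$$\|\Delta_q(F)\|_{(2)}\le q\,u_q,\qquad \|\Delta_q(F)\|_{(r)}\le c_0q^2r^2u_q .$$

*(c) $\mathbb E\Gamma_q=(2q-1)I$, and $Z_q=\langle x^{\otimes q},\Gamma_qx^{\otimes q}\rangle$ satisfies $\|Z_q\|_{(r)}\le4q$.*

Thus about $m^{q-1}$ terms give variance of order $m^{-q}$, a factor $m$ better than independent sampling.

*Proof.* All three claims are immediate for $q=1$. Let $q\ge2$ and argue by induction.

(a) We have

$$\Gamma_qx^{\otimes q}=\sum_{i=1}^k\frac{\langle z_i,x^{\otimes(q-1)}\rangle}{k}\,(I+S)x\otimes z_i+\sum_{j=1}^m s_j\otimes\frac{\langle s_j,x\rangle}{m}\,\Gamma^j_{q-1}x^{\otimes(q-1)}.$$

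Absorb each scalar into the one factor that depends on $x$. The number of terms is $m^{q-1}+m(q-1)m^{q-2}=qm^{q-1}$.

(b) A sign vector satisfies

$$\mathbb E[\langle s,x\rangle^2ss^\top]=\|x\|^2I+2xx^\top-2\operatorname{diag}(x_a^2)\preceq3I. \tag{8}$$

Let $F[v]$ denote the contraction of the first index of $F$ with $v$. Write $\Delta_q(F)=E_1+E_2$, following the two terms of Eq. (5).

The first term is $E_1=\langle G,(I-S)x\rangle$, where $G_a=\langle F[e_a],(R-I)x^{\otimes(q-1)}\rangle$. Each $G_a$ averages $k$ independent copies of a centered polynomial $X$ of degree at most $2(q-1)$. Taking tensor powers in Eq. (8) gives $\|X\|_{(2)}\le3^{(q-1)/2}\|F[e_a]\|$. Bonami's inequality gives $\|X\|_{(r)}\le r^{q-1}\|X\|_{(2)}\le k^{1/4}\|X\|_{(2)}$. By Eqs. (6) and (7),

$$\|G\|_{(2)}\le(3/m)^{(q-1)/2}\|F\|,\qquad \|G\|_{(r)}\le2c_0r\,(3/m)^{(q-1)/2}\|F\|.$$

Given $G$, the variable $E_1$ is a centered quadratic polynomial in the signs, with variance at most $3\|G\|^2/m$ by Eq. (8). Hence $\|E_1\|_{(2)}\le u_q$ and $\|E_1\|_{(r)}\le2c_0r^2u_q$.

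The second term $E_2$ averages $m$ independent copies of $Y=\Delta_{q-1}(\langle s,x\rangle F[s])$, where $s$ is independent of the sketch in $\Delta_{q-1}$. By Eq. (8) and Bonami's inequality, the tensor $\langle s,x\rangle F[s]$ has $(2)$-norm at most $\sqrt3\|F\|$ and $(r)$-norm at most $\sqrt3\,r\|F\|$. Conditioning on $s$ and applying the induction hypothesis shows that $Y$ is centered, with

$$\|Y\|_{(2)}\le(q-1)\sqrt m\,u_q,\qquad \|Y\|_{(r)}\le c_0(q-1)^2r^3\sqrt m\,u_q .$$

So $\|E_2\|_{(2)}\le(q-1)u_q$. Since $c_0r^2m^{-1/4}\le1$, Eq. (7) gives

$$\|E_2\|_{(r)}\le c_0r^2\big((q-1)+(q-1)^2\big)u_q.$$

Add the bounds for $E_1$ and $E_2$, using $2+(q-1)+(q-1)^2\le q^2$.

(c) The expectation follows from $\mathbb ES=I$ and $\mathbb ER=I$. Since $\sqrt m\ge16c_0r^2$, applying Eq. (7) to $X-\mathbb EX$ shows that the average of $m^j$ independent copies of $X\ge0$, for $j\ge1$, satisfies

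$$\|\bar X\|_{(r)}\le\mathbb EX+4c_0r\,m^{-j/2}\|X\|_{(r)}\le\mathbb EX+\tfrac12(2r)^{-j}\|X\|_{(r)}. \tag{9}$$

Bonami's inequality gives $\|\langle s,x\rangle^2\|_{(r)}\le2r$. Now write

$$Z_q=\big(\|x\|^2+\langle x,Sx\rangle\big)\,\langle x^{\otimes(q-1)},Rx^{\otimes(q-1)}\rangle+\frac1m\sum_j\langle s_j,x\rangle^2Z^j_{q-1}.$$

By Eq. (9), the two independent factors of the first term have $(r)$-norms at most $5/2$ and $3/2$. The second term has $(r)$-norm at most $(2q-3)+2(q-1)$. The total is less than $4q$. ∎

The next lemma converts sketched and thinned updates into kernel expansions. Say that a function *costs* $n$ if it is a uniform limit on $\mathcal X$ of $n$-term expansions. Costs add when functions are added.

**Lemma 2.** *If $a_q>0$, then $\omega(x)\prod_{i=1}^q\langle u_i,x\rangle$ costs $3^q$ for all $u_1,\dots,u_q\in\mathbb R^d$. For $x'\in\mathcal X$, the function $K_1(x',\cdot)$ costs $P+2$ and $K_2(x',\cdot)$ costs $2$.*

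*Proof.* For $v\in\mathcal X$, the function $\omega(x)\kappa(\langle v,x\rangle)$ is a multiple of $K(v,x)$. For any $u\in\mathbb R^d$, as $\epsilon\to0$,

$$\epsilon^{-q}\sum_{j=0}^q(-1)^{q-j}\binom qj\kappa(\langle j\epsilon u,x\rangle)\longrightarrow q!\,a_q\langle u,x\rangle^q \tag{10}$$

uniformly on $\mathcal X$. So $\omega(x)\langle u,x\rangle^q$ costs $q+1$, which settles $q=0$. For $q\ge1$, polarization writes a product of $q$ linear forms as a combination of $2^{q-1}$ such powers, and $(q+1)2^{q-1}\le3^q$.

The function $K_2(x',\cdot)$ uses the two centers $x'$ and $\tau x'$. The function $K_1(x',\cdot)$ is one term centered at $\tau x'$, minus its components of degree at most $P$. By Eq. (10), the same $P+1$ centers $j\epsilon x'$, for $0\le j\le P$, serve for all those components. ∎

## 4 The Synthetron Algorithm

Given $U\ge1$ and $T\ge1$, put $r=4+2\ln T$. Fix an absolute constant $C\ge c_0^4$ large enough that $\sum_{q\ge2}c_0q^2(3/C)^{q/2}\le1/11$. For $2\le q\le P$, draw the sketch of degree $q$ with parameter

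$$m_q=\Big\lceil C\max\big\{r^8,\ (b_qU^2r^4)^{1/q}\big\}\Big\rceil .$$

The low-degree part of Eq. (4) is replaced by the random kernel

$$K_0(x,x')=\omega(x)\omega(x')\sum_{q\le P}w_q\langle x^{\otimes q},\Gamma_qx'^{\otimes q}\rangle,\qquad w_q=\frac{(q+1)b_q}{11A}.$$

The algorithm, shown in Fig. 1, maintains functions $h_i\in\mathcal H_{K_i}$ for $i=0,1,2$. Only $h_1$ and $h_2$ have active sets of observed examples.

> **Input:** $U$, $T$, $\tau$, $P$
>
> **Initialize:** draw $K_0$; set $h_0=h_1=h_2=0$ and $I_1=I_2=\emptyset$
>
> **For** $t=1,\dots,T$:
>
> - Use Lemma 2 to form an expansion $f_t$ with $\sup_{\mathcal X}|f_t-(h_0+h_1+h_2)|\le\frac12$.
> - Receive $x_t$, predict $\operatorname{sign}f_t(x_t)$, and receive $y_t$.
> - If the prediction is wrong:
>   1. Add $y_tK_0(x_t,\cdot)$ to $h_0$.
>   2. For $i=1,2$, with probability $\eta_i$, insert $t$ into $I_i$ and add $(y_t/\eta_i)K_i(x_t,\cdot)$ to $h_i$.
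>   3. For $i=1,2$, if $|I_i|>100\eta_iU^2$, set $I_i=\emptyset$ and $h_i=0$.

*Figure 1: The Synthetron.*

We first show that replacing the kernel preserves the competitor. Write $\|\cdot\|_i$ for the norm of $\mathcal H_{K_i}$.

**Lemma 3.** *Fix $x_1,\dots,x_T\in\mathcal X$ and $g\in\mathcal H_K$ with $\|g\|\le U$. There are functions $g_i\in\mathcal H_{K_i}$, of which only $g_0$ depends on the sketches, such that*

$$\|g_1\|_1^2+\|g_2\|_2^2\le U^2,\qquad \mathbb E\sum_{i=0}^2\|g_i\|_i^2\le22A\|g\|^2 .$$

*Moreover, with probability at least $1-1/T$, every $t\le T$ satisfies*

$$|(g_0+g_1+g_2-g)(x_t)|\le\tfrac14\quad\text{and}\quad K_0(x_t,x_t)\le1. \tag{11}$$

*Proof.* A function in the space of a sum of kernels is a sum of functions from the individual spaces whose squared norms add up to its own [1]. Applied to Eq. (4), this gives

$$g(x)=\omega(x)\sum_{q\le P}\sqrt{b_q}\,\langle F_q,x^{\otimes q}\rangle+g_1(x)+g_2(x),$$

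with $\sum_q\|F_q\|^2+\|g_1\|_1^2+\|g_2\|_2^2=\|g\|^2$. Define

$$g_0(x)=\omega(x)\sum_{q\le P}\sqrt{b_q}\,\langle F_q,\Pi_qx^{\otimes q}\rangle .$$

The kernel $K_0$ has a feature map with blocks $\sqrt{w_q}\,\omega(x)(\Pi_q^\pm)^{1/2}x^{\otimes q}$. In these features, $g_0$ has weight blocks $\pm\sqrt{b_q/w_q}\,(\Pi_q^\pm)^{1/2}F_q$. Therefore

$$\|g_0\|_0^2\le\sum_{q\le P}\frac{11A}{q+1}\langle F_q,\Gamma_qF_q\rangle .$$

Lemma 1(c) and $\Gamma_0=1$ give $\mathbb E\Gamma_q\preceq2(q+1)I$. This proves the norm bounds.

By Lemma 1(b) and the choice of $m_q$,

$$\|(g_0+g_1+g_2-g)(x_t)\|_{(r)}\le\sum_{q=2}^P c_0q^2r^2\sqrt{b_q}\,U\,(3/m_q)^{q/2}\le\frac1{11}.$$

By Lemma 1(c), $\|K_0(x_t,x_t)\|_{(r)}\le\sum_q4(q+1)w_q\le4/11$. Markov's inequality shows that each of the $2T$ conditions in Eq. (11) fails with probability at most $(4/11)^r\le e^{-r}$. Finally, $2Te^{-r}\le1/T$. ∎

**Theorem 2.** *Let $K$ be as in Eq. (1), let $U,T\ge1$, and let $\tau$ and $P$ be such that $\eta_1,\eta_2\le1$. In every dimension, the Synthetron has budget $B$ and stores at most $B$ vectors, where*

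$$B\le(C_1r^8)^P+\sum_{q=2}^PC_1^q\,(b_qU^2r^4)^{1-1/q}+100\big((P+2)\eta_1+2\eta_2\big)U^2, \tag{12}$$

*$r=4+2\ln T$, and $C_1$ is an absolute constant. For every fixed sequence of $T$ examples in the unit ball and every $g\in\mathcal H_K$ with $\|g\|\le U$,*

$$\mathbb EM\le2L(g)+220A\|g\|^2+1. \tag{13}$$

*Proof.* We begin with the budget. At all times $h_0(x)=\omega(x)\sum_{q\le P}\langle H_q,x^{\otimes q}\rangle$, where $H_q$ is a linear combination of the tensors $\Gamma_qx_t^{\otimes q}$. By Lemma 1(a), for $q\ge1$ the tensor $H_q$ is a sum of $qm_q^{q-1}$ elementary tensors (one when $q=1$). An update adds a vector to the one variable factor of each. The number of terms therefore does not grow.

By Lemma 2, each of these terms costs $3^q$. It is stored as $q\le3^q$ vectors, and these include all the sign vectors of the sketch. An example in $I_1$ costs $P+2$ and an example in $I_2$ costs $2$. Both the budget and the number of stored vectors are thus at most

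$$4+\sum_{q=2}^Pq\,3^qm_q^{q-1}+100\big((P+2)\eta_1+2\eta_2\big)U^2.$$

Substituting $m_q$ gives Eq. (12).

For the mistake bound, condition on sketches that satisfy Eq. (11). Put $\eta_0=1$ and define the potential

$$D=\sum_{i=0}^2\|h_i-10g_i\|_i^2 .$$

On a mistake, $y_tf_t(x_t)\le0$, so $y_t\sum_ih_i(x_t)\le\frac12$. By Eq. (11), $y_t\sum_ig_i(x_t)\ge\frac34-\ell_t$. Given the past, the expected change in $D$ during steps 1 and 2 is

$$\sum_{i=0}^2\Big(2y_t(h_i-10g_i)(x_t)+\frac{K_i(x_t,x_t)}{\eta_i}\Big)\le1-20\big(\tfrac34-\ell_t\big)+3=20\ell_t-11 .$$

Emptying $I_i$ raises $D$ by at most $100\|g_i\|_i^2$, and it discards more than $100\eta_iU^2$ examples. The expected number of insertions into $I_i$ is $\eta_i\mathbb EM$. The total expected increase from step 3 is therefore at most

$$\mathbb EM\cdot\frac{\|g_1\|_1^2+\|g_2\|_2^2}{U^2}\le\mathbb EM.$$

The potential starts at $100\sum_i\|g_i\|_i^2$ and is never negative. Conditionally on the sketches, we obtain

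$$\mathbb EM\le2L(g)+10\sum_i\|g_i\|_i^2.$$

Now average over the sketches using Lemma 3. Sketches that violate Eq. (11) contribute at most $T\cdot(1/T)=1$. ∎

Two choices of $\tau$ and $P$ give the announced upper bounds.

**Corollary 1.** *For every kernel as in Eq. (1) and every $\delta>0$, there are positive constants $c$, $C'$ and $U_0$ with the following property. If $U\ge U_0$ and $T\le\exp(U^c)$, then the Synthetron with budget at most $\delta U^2$ achieves $\mathbb EM\le2L(g)+C'\|g\|^2+1$, on every fixed sequence of length $T$ and for all $\|g\|\le U$.*

*Proof.* Assume $\delta\le1$. Since $\eta_2\to0$ as $\tau\to1$, we can choose $\tau<1$ with $200\eta_2\le\delta/3$. Since $\eta_1\le\tau^P\kappa(1)$, we can then choose $P$ with $100(P+2)\eta_1\le\delta/3$. These choices fix $A$. Take $c=1/(8P)$, so that $r\le6U^c$. The first term of Eq. (12) is $O(U)$ and the second is $O(U^{2-3/(2P)})$. Their sum is at most $\delta U^2/3$ for large $U$. ∎

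**Corollary 2.** *Fix $\gamma>0$ and let $K$ be the Gaussian kernel on the unit ball. For $T\le\exp(\exp(\sqrt{\ln U}/20))$, the Synthetron achieves Eq. (13), with $A$ bounded in terms of $\gamma$, on a budget*

$$B\le U^2\exp\!\big(-(2-o(1))\sqrt{\ln U\,\ln\ln U}\,\big)\qquad(U\to\infty).$$

*Proof.* Put $\lambda=2\ln U$, and note that $\sqrt{2\lambda\ln\lambda}=(2+o(1))\sqrt{\ln U\ln\ln U}$. Take $\tau=1$ and $P=\lceil\sqrt\lambda\rceil$. Then $\eta_2=0$ and $A\le1+\sum_{q\ge0}(q+1)^2\gamma^q/q!<\infty$. Also,

$$\eta_1\le e^\gamma\gamma^P/P!=\exp\big(-(\tfrac12-o(1))\sqrt\lambda\,\ln\lambda\big),$$

so the third term of Eq. (12) is negligible compared with the claimed bound. Since $\ln r\le\sqrt\lambda/20+O(1)$, the first term is at most $\exp(0.4\lambda+O(\sqrt\lambda))$, which is also negligible.

By Stirling's formula, the $q$th summand of the second term is at most

$$\exp\big(\lambda-\lambda/q-q\ln q+O(\sqrt\lambda)\big).$$

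If $q\le\sqrt\lambda/\ln\lambda$, then $\lambda/q\ge\sqrt\lambda\ln\lambda$. Otherwise $\ln q\ge(\frac12-o(1))\ln\lambda$, and

$$\lambda/q+q\ln q\ge2\sqrt{\lambda\ln q}\ge(1-o(1))\sqrt{2\lambda\ln\lambda}.$$

Summing the $O(\sqrt\lambda)$ terms completes the proof. ∎

## 5 A Matching Lower Bound for the Gaussian Kernel

The constant 2 in Corollary 2 cannot be improved. The proof counts sign patterns, a standard route to lower bounds on network size. We use Warren's theorem [16] in the form given by Goldberg and Jerrum [8]: $N$ real polynomials of degree at most $D$ in $V\le N$ variables take at most $(8eDN/V)^V$ sign patterns in $\{-1,0,1\}^N$. A Gaussian expansion is not a polynomial in its centers, but on a product grid it becomes one after a change of variables.

**Theorem 3.** *Fix $\gamma>0$ and $\epsilon\in(0,\frac12)$, and let $K$ be the Gaussian kernel on the unit ball. For all large $U$ there are a dimension $d$ and an integer*

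$$B=U^2\exp\!\big(-(2+o(1))\sqrt{\ln U\,\ln\ln U}\,\big)$$

*with the following property. For every $T$ and every randomized algorithm with budget at most $B$, some sequence of length $T$ forces $\mathbb EM\ge(\frac12-\epsilon)T$, although $L(g)=0$ for some $g$ with $\|g\|\le U$.*

*Proof.* With $\lambda=2\ln U$, set

$$p=\Big\lceil\sqrt{2\lambda/\ln\lambda}\Big\rceil,\qquad n=\Big\lfloor\frac\gamma p\,e^{(\lambda-\gamma)/p}\Big\rfloor,\qquad B=\Big\lfloor\frac{n^{p-1}}{2p^2}\Big\rfloor,\qquad d=pn .$$

Then $n\to\infty$ and $\ln n=\lambda/p-\ln p+O(1)$. Hence

$$\ln B=\lambda-\lambda/p-p\ln p+O(p)=\lambda-(1+o(1))\sqrt{2\lambda\ln\lambda},$$

as required.

Index the coordinates of $\mathbb R^d$ by pairs $(k,j)\in[p]\times[n]$. For $J=(j_1,\dots,j_p)\in[n]^p$, let $x_J=p^{-1/2}(e_{j_1},\dots,e_{j_p})$. These are $N=n^p$ unit vectors. For any labels $y_J$, the function

$$g(x)=e^{\gamma/2}\,p^{p/2}\,\omega(x)\sum_Jy_J\prod_{k=1}^px_{k,j_k}$$

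satisfies $g(x_J)=y_J$. The symmetric tensors of these monomials are orthogonal, and each has squared norm $1/p!$. Eq. (2) with $a_p=\gamma^p/p!$ gives $\|g\|^2\le e^\gamma(pn/\gamma)^p\le U^2$.

On these points, a $B$-term expansion equals

$$f(x_J)=\sum_{i=1}^B\beta_i\prod_{k=1}^p\xi_{i,k,j_k},\qquad \beta_i=\alpha_i\,\omega(v_i)\,e^{-\gamma/2},\quad \xi_{i,k,j}=e^{\gamma (v_i)_{k,j}/\sqrt p}.$$

These values are polynomials of degree $p+1$ in $V=B(pn+1)$ variables, and $\rho=N/V\ge p$. By Warren's theorem, the expansions produce at most $(16e\rho^2)^{N/\rho}$ prediction vectors.

By Hoeffding's inequality, a fixed prediction vector errs on fewer than $(\frac12-\epsilon)N$ uniformly random labels with probability at most $e^{-2\epsilon^2N}$. Since $\rho\ge p\to\infty$, we have $\ln(16e\rho^2)<2\epsilon^2\rho$ for large $U$. By a union bound, some labeling makes every $B$-term expansion err on at least a $\frac12-\epsilon$ fraction of the points. Drawing points uniformly and fixing a sequence, as in Theorem 1, completes the proof. ∎

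## 6 Discussion

For non-affine kernels of the form of Eq. (1) on the unit ball, a budget of order U² is necessary if the algorithm uses only observed centers, is deterministic, or has an unbounded horizon. When all three restrictions are lifted, δU² suffices for every δ > 0, for large U and fixed sequences of length up to exp(U^c). For the Gaussian kernel of fixed bandwidth, Corollary 2 and Theorem 3 locate the transition on horizons between U³ and exp(exp(√(ln U)/20)). Above it, the Perceptron's bound holds in expectation up to constants. Below it, no algorithm does appreciably better than guessing on some separable sequence.

These results are asymptotic. Our constants are large, and we report no experiments. The finite differences in Lemma 2 also produce large weights. They serve only to put the predictor in the form of Eq. (3): predicting directly with $h_0+h_1+h_2$ gives the same mistake bound with the same stored vectors.

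The exact dependence on the horizon remains open. Corollary 1 passes the barrier when ln T is a small power of U, while Theorem 1(c) restores it once ln T is of order U². We also do not know whether the Gaussian saving can be obtained by expansions whose weights are polynomially bounded relative to their margins.

## References

[1] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68, 1950.

[2] C. J. C. Burges. Simplified support vector decision rules. *ICML*, 1996.

[3] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*, 69, 2007.

[4] A. Cotter, S. Shalev-Shwartz, and N. Srebro. Learning optimally sparse support vector machines. *ICML*, 2013.

[5] A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. arXiv:1911.09873.

[6] O. Dekel, S. Shalev-Shwartz, and Y. Singer. The Forgetron: A kernel-based Perceptron on a fixed budget. *NIPS*, 2005.

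[7] A. A. Ergür, J. Rebollo Bueno, and P. Valettas. Approximate real symmetric tensor rank. arXiv:2207.12529.

[8] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[9] W. J. Gordon. Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM J. Numer. Anal.*, 8, 1971.

[10] W. B. Johnson, G. Schechtman, and J. Zinn. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.*, 13, 1985.

[11] P. Kar and H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.

[12] Y. Liao, J. Li, S. Liao, Q. Hu, and J. Dang. Ahpatron: A new budgeted online kernel learning machine with tighter mistake bound. *AAAI*, 2024. arXiv:2312.07032.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

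[14] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[15] Z. Wang, K. Crammer, and S. Vucetic. Breaking the curse of kernelization: Budgeted stochastic gradient descent for large-scale SVM training. *JMLR*, 13, 2012.

[16] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

[17] P. Zhao, J. Wang, P. Wu, R. Jin, and S. C. H. Hoi. Fast bounded online gradient descent algorithms for scalable kernel-based online learning. *ICML*, 2012. arXiv:1206.4633.
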